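# Sample-Optimal Contrastive Divergence for Unnormalized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An unnormalized model specifies probabilities only up to a constant, so it is usually trained and sampled with a Markov chain.

We determine, up to logarithmic factors, how many samples an efficient algorithm needs to learn a $d$-dimensional exponential family when only the chain of the data distribution is known to mix. If that chain has conductance $\Phi$, the answer at total variation error $\varepsilon$ is $d/\varepsilon^2+d/(\Phi\varepsilon)$.

A variant of contrastive divergence attains this bound in polynomial time without knowing $\Phi$. In earlier guarantees under this assumption, the relaxation time of the chain multiplies the whole sample size. The matching lower bound holds for Gibbs sampling on the hypercube, against every algorithm that evaluates the features polynomially many times. Since $O(d/\varepsilon^2)$ samples suffice with unlimited computation, the second term is the statistical price of efficiency.

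## 1 Introduction

Many probabilistic models are *unnormalized*: they say how likely one configuration is relative to another, but their normalizing constant is intractable. Ising models and energy-based models are of this kind. To draw from such a model, one runs a Markov chain such as the Gibbs sampler. It is therefore natural to assume that this chain mixes in reasonable time for the distribution that generated the data.

Under this assumption, a learner has had to choose between statistical and computational efficiency. A $d$-dimensional exponential family can be learned to total variation error $\varepsilon$ from $O(d/\varepsilon^2)$ samples, by estimators that need normalized probabilities. Local estimators, such as pseudolikelihood [4] and score matching [14], are tractable but lose a factor governed by the relaxation time $\tau$ of the chain [18]. Even with an optimal estimate of a single transition, the existing arguments require about $d\tau/\varepsilon^2$ samples. Contrastive divergence [13] comes asymptotically within a constant of the Cramér–Rao bound, provided that the chains of *all* candidate models mix [12].

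Mixing of the true model is a much weaker assumption than mixing of all candidates. A candidate can fit every observed point and still block a narrow passage that no sample has visited. Running its chain for longer need not reveal the mistake. This leaves open whether the factor $\tau$ is a defect of particular estimators or a cost that every efficient learner must pay.

### 1.1 Our contributions

We show that neither $d/\varepsilon^2$ nor $d\tau/\varepsilon^2$ is the right answer. Slow mixing has an unavoidable cost, but that cost is additive and of lower order in $1/\varepsilon$.

In our setting, the learner receives samples from $p^\star(x)\propto\exp\langle\theta^\star,\phi(x)\rangle$ and can evaluate the feature map $\phi$. It must return a sampler whose output distribution is close to $p^\star$. Let $\Phi$ be the conductance of the chain for $p^\star$. The relaxation time lies between $1/\Phi$ and $8/\Phi^2$.

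Our algorithm, *centered contrastive divergence*, uses the usual contrast between a data point and the end of a chain started at that point. It treats this contrast as a noisy cutting plane in parameter space.

**Theorem 1.1 (Upper bound, informal).** *Centered contrastive divergence runs in polynomial time and reaches total variation error $\varepsilon$ from*
$$\tilde O\left(\frac d{\varepsilon^2}+\frac d{\Phi\varepsilon}\right)$$
*samples. If $p^\star$ is only a mixture of $m$ distributions of conductance $\Phi$, a further $O(m/\varepsilon^2)$ samples suffice.*

The bound is logarithmic in the size of the parameters and requires no lower bound on the Fisher information. For $\varepsilon\le\Phi$ and $m\le d$, it equals the information-theoretic rate up to a logarithm.

The proof has two parts. First, we find a parameter whose own long-run chain nearly preserves $p^\star$. The number of samples this takes does not depend on the length of the run. Second, we show that a long run which nearly preserves $p^\star$ must also forget its starting point. Mixing of the learned chain on typical data is thus a conclusion of the analysis.

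Our second result shows that the extra term is necessary.

**Theorem 1.2 (Lower bound, informal).** *Suppose that $d$ and $1/\Phi$ are at least polylogarithmic in $d/(\Phi\varepsilon)$. Every learner that evaluates $\phi$ polynomially many times needs $\tilde\Omega(d/\varepsilon^2+d/(\Phi\varepsilon))$ samples, even when the chain is the Gibbs sampler on a hypercube.*

This bound is unconditional. Under a cryptographic assumption, the same construction applies to polynomial-time learners that are given a circuit for $\phi$.

### 1.2 Related work

Jiang et al. [15] proved consistency of contrastive divergence for exponential families. Glaser, Huang and Gretton [12] obtained the parametric rate and an asymptotic error within a factor of four of the Cramér–Rao bound. Both assume a spectral gap condition uniformly over the parameter set. Their bounds also involve a $\chi^2$ constant that can be exponentially large. We need neither condition.

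Koehler, Heckett and Risteski [18] related the efficiency of local estimators to isoperimetry. Closest to our setting, Koehler and Vuong [20] and Koehler, Lee and Vuong [19] fit a local model and start its chain from the data, which also handles mixtures. We borrow this initialization. Their analysis compares trajectories of the true and learned chains, so the one-step error is multiplied by the length of the run. Our analysis makes no such comparison. For Ising models, Devroye, Mehrabian and Reddad [10] determined the minimax rate, and Daskalakis, Kandiros and Yao [7] gave total variation guarantees for pseudolikelihood under structural conditions on the interactions.

Several of our tools are known. Yair and Michaeli [25], building on Ceylan and Gutmann [6], interpreted contrastive divergence as classifying the direction of time. We combine their identity with tempered posteriors [26] and the randomized center-of-gravity method [3]. Log-concave sampling was used for online logistic regression in [11]. Our smoothing lemma adapts the entropy method for random walks [2, 16]. Judging a model on the distribution it induces is a principle shared with imitation learning [24] and performative prediction [23].

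Finally, learning with a generator was introduced by Kearns et al. [17], and signatures were used to prove its hardness by De, Diakonikolas and Servedio [8]. Our lower bound embeds such a problem in a rapidly mixing Gibbs sampler, so that the hardness disappears at a prescribed sample size.

## 2 Preliminaries

We first define the learning problem. We then show, for a fixed parameter, that the quality of its sampler is controlled by a single quantity that training can reduce.

### 2.1 The framework of learning to sample

Let $\mathcal X$ be a finite set with $|\mathcal X|\le 2^N$, where $N\ge1$. A feature map $\phi:\mathcal X\to\mathbb R^d$ defines the family $p_\theta(x)\propto\exp\langle\theta,\phi(x)\rangle$.

Let $Q$ be a symmetric Markov kernel on $\mathcal X$, and write $\sigma(s)=1/(1+e^{-s})$. From state $x$, the chain $P_\theta$ proposes $y\sim Q(x,\cdot)$ and accepts it with probability $\sigma(\langle\theta,\phi(y)-\phi(x)\rangle)$. This chain is reversible with respect to $p_\theta$. When $\mathcal X=\{0,1\}^N$ and $Q$ flips a uniformly random bit, it is the Gibbs sampler.

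**Definition 2.1 (Conductance).** For a distribution $\mu$ on $\mathcal X$, define
$$F_\mu(x,y)=Q(x,y)\frac{\mu(x)\mu(y)}{\mu(x)+\mu(y)},$$
with $0/0=0$. We say that $\mu$ has *conductance at least $\Phi$* if, for every $S\subseteq\mathcal X$,
$$F_\mu(S,S^c):=\sum_{x\in S,\,y\notin S}F_\mu(x,y)\ge\Phi\,\mu(S)\mu(S^c).$$

For $x\ne y$ we have $F_{p_\theta}(x,y)=p_\theta(x)P_\theta(x,y)$. By Cheeger's inequality [21], the best $\Phi$ for $p_\theta$ and the spectral gap $\lambda$ of $P_\theta$ satisfy $\Phi^2/8\le\lambda\le\Phi$.

**Definition 2.2 (Learner).** A learner receives independent samples from $p^\star$, can draw from $Q$, and can query $\phi$ at any state. It outputs a randomized program with the same access, called the *sampler*. If $\hat q$ is the output distribution of the sampler, the learner's *error* is $\mathbb E\,\mathrm{TV}(\hat q,p^\star)$. The learner has *budget* $M$ if training makes at most $M$ queries to $\phi$, and so does each run of the sampler.

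Running times count arithmetic operations and oracle calls. We write $H^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$, so that $\mathrm{TV}\le H$ and $H^2\le2$. Logarithms are natural unless a base is shown.

**Example 2.3 (Ising models).** On $N$ spins, take the features $x_i$ and $x_ix_j$, so that $d=N(N+1)/2$. The minimax sample complexity is of order $N^2/\varepsilon^2$ [10]. Suppose that the true model has polynomially bounded weights and that its Gibbs sampler has spectral gap $\lambda$. Our algorithm then uses $\tilde O(N^2/\varepsilon^2+N^2/(\lambda\varepsilon))$ samples, whatever the degrees or signs of the interactions.

### 2.2 Population-level results

We make two assumptions.

**(A1)** (*Realizability*) We have $\|\phi(x)\|_2\le1$ for all $x$, and $p^\star=p_{\theta^\star}$ for some $\theta^\star\in\Theta$. Here $\Theta$ is a convex body with a membership oracle. It lies in the ball of radius $R\ge1$ about the origin and contains a known ball of radius $1/R$.

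**(A2)** (*Conductance of the target*) We have $p^\star=\sum_{i=1}^m\beta_i\mu_i$, where $\beta$ is a probability vector and each distribution $\mu_i$ has conductance at least $\Phi\in(0,1]$.

The components $\mu_i$ are unknown and need not belong to the family. The main case is $m=1$. Without a limit on computation, the second assumption is not needed.

**Fact 2.4 ([9]).** *Under (A1), the minimum distance estimate has error $O(\sqrt{d/n})$ from $n$ samples.*

This holds because the sets $\{x:p_\theta(x)>p_{\theta'}(x)\}$ are preimages of affine halfspaces under $\phi$, and so have VC dimension at most $d+1$.

We run chains for a geometrically distributed number of steps. For $\alpha\in(0,1/2]$, let
$$K_\theta=\alpha\sum_{s\ge0}(1-\alpha)^sP_\theta^s.$$

**Definition 2.5 (Irreversibility).** Let $J_\theta(x,y)=p^\star(x)K_\theta(x,y)$ and $J_\theta^\top(x,y)=J_\theta(y,x)$. The *irreversibility* of $\theta$ is
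$$\delta(\theta)=H^2(J_\theta,J_\theta^\top).$$

Small irreversibility implies that $K_\theta$ nearly preserves $p^\star$. A kernel that never moves also has this property, and it is useless as a sampler. The next result shows that (A2) excludes this failure.

**Proposition 2.6.** *Assume (A1) and (A2). Fix $\theta$, and set*
$$V(\theta)=\frac{4\delta(\theta)+8\sqrt{\alpha N}}{\Phi}.$$
*If $\hat p$ is the empirical distribution of $n$ independent samples from $p^\star$, then*
$$\mathbb E\,\mathrm{TV}(\hat pK_\theta,p^\star)\le\sqrt{\delta(\theta)}+V(\theta)+\frac12\sqrt{\frac mn}.$$

The factor $1/\Phi$ multiplies $\delta(\theta)$ and does not multiply its square root. This is the source of the additive sample bound. The term in $\alpha$ can be reduced by computation alone.

Irreversibility also controls the parameter. Let
$$a_\theta(x,y)=\langle\theta^\star-\theta,\phi(x)-\phi(y)\rangle$$
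be the error that $\theta$ makes in the log-probability ratio of $x$ to $y$.

**Proposition 2.7.** *Assume (A1), and fix $\theta$.*

*(a) If (A2) holds with $m=1$, then for independent $X,X'\sim p^\star$,*
$$\mathbb E\,\big|\tanh\big(a_\theta(X,X')/2\big)\big|\le2\sqrt{\delta(\theta)}+V(\theta).$$

*(b) If $P_\theta$ has spectral gap at least $2\alpha$, then $\mathrm{TV}(p_\theta,p^\star)\le\sqrt{\delta(\theta)}$.*

Both propositions are proved in Appendix B.

## 3 Sample complexity results

It remains to make $\delta(\theta)$ small using data. The difficulty is that changing $\theta$ also changes the distribution $J_\theta$ on which $\theta$ is judged.

### 3.1 Centered contrastive divergence

Draw $(X,Y)\sim J_\theta$ and hide the order of the two points. Given the unordered pair $\{x,y\}$, the probability that $x$ was the data point is exactly $\sigma(a_\theta(x,y))$. Thus every choice of $\theta$ gives a correctly specified logistic observation of $\theta^\star$, however badly its chain mixes.

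We maintain a density on $\Theta$ and run the chain from a central parameter. A point is *central* for a density $\pi$ if every closed halfspace containing it has $\pi$-mass at least $1/4$.

> **Centered Contrastive Divergence**
>
> **Input:** samples $X_1,\dots,X_{2n}$, with $n\ge2$.
>
> Set $\alpha=1/(Nn^2)$, and let $\pi_1$ be uniform on $\Theta$.
>
> **For each** $t=1,\dots,n$:
>
> 1. Compute $\theta_t\in\Theta$ that, given the past, is central for $\pi_t$ with probability at least $1-1/n$.
> 2. Draw $Y_t\sim K_{\theta_t}(X_t,\cdot)$ and set $\Delta_t=\phi(X_t)-\phi(Y_t)$.
> 3. Set $\pi_{t+1}(\vartheta)\propto\pi_t(\vartheta)\,\sigma(\langle\vartheta-\theta_t,\Delta_t\rangle)^{1/2}$.
>
> Choose $\hat\theta$ uniformly from $\theta_1,\dots,\theta_n$.
>
> **Sampler:** choose one of $X_{n+1},\dots,X_{2n}$ uniformly and apply $K_{\hat\theta}$.

Ordinary contrastive divergence takes a gradient step along the same vector $\Delta_t$. Each $\pi_t$ is log-concave, so Step 1 takes polynomial time (Lemma A.5).

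**Lemma 3.1.** *Under (A1), centered contrastive divergence satisfies*
$$\mathbb E\,\delta(\hat\theta)\le\delta_n:=\frac{32\,d\log(6nR)}n.$$

The bound does not involve $\alpha$, so longer runs require no additional data. Combining it with Proposition 2.6 gives our main guarantee. The proofs are in Appendix C.

**Theorem 3.2.** *Assume (A1) and (A2). The sampler returned by centered contrastive divergence satisfies*
$$\mathbb E\,\mathrm{TV}(\hat q,p^\star)\le\sqrt{\delta_n}+\frac{5\delta_n}{\Phi}+\frac12\sqrt{\frac mn}.$$
*Training takes expected time $\mathrm{poly}(n,d,N,R)$. Each output takes at most $Nn^2$ chain steps in expectation. In particular, error $\varepsilon\le1/2$ is reached with*
$$n=O\left(\Big(\frac d{\varepsilon^2}+\frac d{\Phi\varepsilon}\Big)\log\frac{dR}{\Phi\varepsilon}+\frac m{\varepsilon^2}\right).$$

### 3.2 Lower bound

Our hard distribution places mass of order $\varepsilon$ in nearly $d$ separate rooms. Moving between the likely states of a room requires a short key, which is encoded in $\theta^\star$. The true chain passes through states that display the key, but these states carry only about a $\Phi$ fraction of the room's mass. Until one of them appears in the data, the learner is unlikely to find any new likely state of that room.

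**Theorem 3.3.** *There are universal constants $c,C>0$ such that the following holds. Let $d,M,\kappa$ be positive integers, and let $\varepsilon,\Phi>0$ satisfy*
$$\varepsilon\le c,\qquad d\ge5\kappa,\qquad\Phi\le\frac1{384\kappa^2},\qquad2^\kappa\ge\frac{100Md}{\Phi\varepsilon}.$$
*Consider the Gibbs sampling instances on $\{0,1\}^N$, with $N\le8\kappa$, that satisfy (A1) with $\Theta$ the ball of radius $R=C\kappa^3\sqrt d$, and (A2) with $m=1$. If a learner with $n$ samples and budget $M$ has error at most $\varepsilon$ on all of them, then*
$$n\ge c\left(\frac d{\varepsilon^2}+\frac d{\kappa^3\Phi\varepsilon}\right).$$

The construction also applies to explicit features, under the following assumption. The scheme of [5], with padded encodings, is a standard candidate.

**(A3)** (*Unique signatures*) There is a signature scheme with $\kappa$-bit secret keys, messages and signatures that is existentially unforgeable under chosen-message attack. Each public key has exactly one secret key, and each message has exactly one valid signature. Both can be recognized in polynomial time from the public key.

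**Corollary 3.4.** *Assume (A3). Let $d$, $1/\Phi$ and $1/\varepsilon$ be integer polynomials in $\kappa$ that satisfy the first three conditions of Theorem 3.3. Consider a learner that receives a polynomial-size circuit for $\phi$, and whose training and sampling take polynomial time. For all large $\kappa$, it needs at least $cd/(\kappa^3\Phi\varepsilon)$ samples to have error at most $\varepsilon$ on all such instances.*

Both results are proved in Appendix D.

### 3.3 Discussion

The two bounds match for every sufficiently large polynomial budget.

**Corollary 3.5.** *Fix $b\ge10$, and put $\Lambda=d/(\Phi\varepsilon)$. Suppose that $\varepsilon\le c$, $d\ge C_b\log\Lambda$ and $1/\Phi\ge C_b\log^2\Lambda$, where $C_b$ is a sufficiently large constant. Over instances satisfying (A1) and (A2) with $N,R\le\Lambda^2$ and $m\le d$, the optimal sample complexity with budget $\lceil\Lambda^b\rceil$ is*
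$$\tilde\Theta\left(\frac d{\varepsilon^2}+\frac d{\Phi\varepsilon}\right),$$
*where the notation hides powers of $\log\Lambda$.*

The second term is the cost of knowing only that the target mixes. If every $P_\theta$ with $\theta\in\Theta$ has spectral gap at least $2\alpha$, then Lemma 3.1 and Proposition 2.7(b) give $\mathbb E\,\mathrm{TV}(p_{\hat\theta},p^\star)\le\sqrt{\delta_n}$ for the same algorithm.

Local estimators can suffer a multiplicative loss even when $d=1$. Take $\mathcal X=\{1,\dots,L\}$, $\phi(x)=x/L$ and $\Theta=[-1,1]$, and let $Q$ propose each neighbor with probability $1/2$. Every model has conductance $\Omega(1/L)$. The pseudolikelihood objective
$$\sum_t\sum_yQ(X_t,y)\log\sigma\big(\theta(\phi(X_t)-\phi(y))\big)$$
depends on the data only through the counts at the two endpoints. Changing $\theta^\star$ from $0$ to $\varepsilon$ changes the endpoint probabilities from $1/L$ to $(1\pm O(\varepsilon))/L$. Detecting this takes $\Omega(L/\varepsilon^2)$ samples. By Proposition 2.7(a), our estimator needs $\tilde O(1/\varepsilon^2+L/\varepsilon)$.

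Our results have some limits. They require realizability and a finite state space. The guarantee under (A2) concerns the sampler, and $p_{\hat\theta}$ itself may have distant modes that the sampler rarely reaches. The lower bound uses a constructed family, so particular families may be easier. We also make no optimality claim for the dependence on $m$ when $m>d$.

## References

[1] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.

[2] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 2015.

[3] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 2004.

[4] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 1975.

[5] D. Boneh, B. Lynn and H. Shacham. Short signatures from the Weil pairing. *ASIACRYPT*, 2001.

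[6] C. Ceylan and M. Gutmann. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.

[7] C. Daskalakis, V. Kandiros and R. Yao. Estimating Ising models in total variation distance. Preprint, 2025.

[8] A. De, I. Diakonikolas and R. Servedio. Learning from satisfying assignments. *SODA*, 2015.

[9] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[10] L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics*, 2020.

[11] D. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: the importance of being improper. *COLT*, 2018.

[12] P. Glaser, K. H. Huang and A. Gretton. Near-optimality of contrastive divergence algorithms. *NeurIPS*, 2024. arXiv:2510.13438.

[13] G. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.

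[14] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

[15] B. Jiang, T.-Y. Wu, Y. Jin and W. H. Wong. Convergence of contrastive divergence algorithm in exponential family. *Annals of Statistics*, 2018.

[16] V. Kaimanovich and A. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 1983.

[17] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

[18] F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.

[19] F. Koehler, H. Lee and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*, 2025.

[20] F. Koehler and T.-D. Vuong. Sampling multimodal distributions with the vanilla score: benefits of data-based initialization. *ICLR*, 2024.

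[21] D. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.

[22] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[23] J. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt. Performative prediction. *ICML*, 2020.

[24] S. Ross, G. Gordon and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

[25] O. Yair and T. Michaeli. Contrastive divergence learning is a time reversal adversarial game. *ICLR*, 2021. arXiv:2012.03295.

[26] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

## A Technical lemmas

For a kernel $K$, we write $K_x=K(x,\cdot)$ and $Kg(x)=\sum_yK(x,y)g(y)$.

**Lemma A.1 (Time reversal, [6, 25]).** *Let $\bar J_\theta=(J_\theta+J_\theta^\top)/2$. Then $J_\theta(x,y)=2\bar J_\theta(x,y)\,\sigma(a_\theta(x,y))$.*

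*Proof.* The kernel $K_\theta$ is reversible with respect to $p_\theta$. Hence either $J_\theta(x,y)=J_\theta(y,x)=0$, or
$$\frac{J_\theta(x,y)}{J_\theta(y,x)}=\frac{p^\star(x)p_\theta(y)}{p^\star(y)p_\theta(x)}=e^{a_\theta(x,y)}.\qquad\square$$

**Lemma A.2.** *If $\mu$ has conductance at least $\Phi$, then for every Markov kernel $K$,*
$$\Phi\sum_{x,y}\mu(x)\mu(y)\,\mathrm{TV}(K_x,K_y)\le\sum_{x,y}F_\mu(x,y)\,\mathrm{TV}(K_x,K_y).$$

*Proof.* For $g:\mathcal X\to\mathbb R$, let $S_s=\{x:g(x)>s\}$. Then
$$\sum_{x,y}F_\mu(x,y)|g(x)-g(y)|=2\int F_\mu(S_s,S_s^c)\,ds\ge2\Phi\int\mu(S_s)\mu(S_s^c)\,ds.$$
The right-hand side equals $\Phi\sum_{x,y}\mu(x)\mu(y)|g(x)-g(y)|$. Take $g(x)=K(x,z)/2$ and sum over $z$. $\square$

**Lemma A.3.** *Assume (A2). For every $\theta$ and all $x\ne y$,*
$$\sum_i\beta_iF_{\mu_i}(x,y)\le p^\star(x)P_\theta(x,y)+p^\star(y)P_\theta(y,x).$$

*Proof.* We have $F_{\mu_i}(x,y)\le Q(x,y)\min\{\mu_i(x),\mu_i(y)\}$. The left-hand side is therefore at most $Q(x,y)\min\{p^\star(x),p^\star(y)\}$. Since $\sigma(s)+\sigma(-s)=1$, we also have $P_\theta(x,y)+P_\theta(y,x)=Q(x,y)$. The claim follows. $\square$

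**Lemma A.4 (Smoothing).** *Let $P$ be any Markov kernel on $\mathcal X$, let $\alpha\in(0,1/2]$, and let $K=\alpha\sum_{s\ge0}(1-\alpha)^sP^s$. Define*
$$D(x)=\sum_yP(x,y)\,\mathrm{TV}(K_x,K_y).$$
*Then $KD(x)\le2\sqrt{\alpha N}$ for every $x$.*

*Proof.* The definition of $K$ gives
$$K=\alpha\,\mathrm{Id}+(1-\alpha)PK=\alpha\,\mathrm{Id}+(1-\alpha)KP.\tag{1}$$
Let $\mathrm{Ent}$ denote Shannon entropy, and put $G(x)=\mathrm{Ent}(K_x)\in[0,N]$. Define
$$I(x)=\sum_yP(x,y)\,\mathrm{KL}\big(K_y\,\|\,(PK)_x\big)=\mathrm{Ent}((PK)_x)-PG(x).$$
By concavity of entropy and the first identity in (1), $G(x)\ge(1-\alpha)\mathrm{Ent}((PK)_x)$. Hence
$$(1-\alpha)I\le G-(1-\alpha)PG.$$
Apply $K$ to both sides. By the second identity in (1), the right-hand side becomes $\alpha G$. Therefore $KI\le2\alpha N$.

The first identity also gives $\mathrm{TV}(K_x,(PK)_x)\le\alpha$. The triangle inequality, Pinsker's inequality and Jensen's inequality now yield $D\le\alpha+\sqrt{I/2}$. Applying Jensen's inequality again,
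$$KD\le\alpha+\sqrt{KI/2}\le\alpha+\sqrt{\alpha N}\le2\sqrt{\alpha N}.\qquad\square$$

**Lemma A.5 (Central points, cf. [3]).** *Step 1 of the algorithm can be implemented in time $\mathrm{poly}(n,d,R)$.*

*Proof.* We use two published facts.

- A real log-concave random variable with mean zero and variance one has density at most one, and is nonnegative with probability at least $1/e$ [22].
- If $\Theta$ is as in (A1) and $U$ is convex and $L$-Lipschitz, the density on $\Theta$ proportional to $e^{-U}$ can be sampled within total variation $\zeta$ in time $\mathrm{poly}(d,R,L,1/\zeta)$ [1, 22].

The second fact applies to $\pi_t$ with $L=n$. Let $\bar\theta$ and $\Sigma$ be the mean and covariance of $\pi_t$. Applying the first fact to one-dimensional marginals shows that $\theta$ is central whenever $\|\Sigma^{-1/2}(\theta-\bar\theta)\|_2\le0.1$, because $1/e-0.1>1/4$.

Let $\theta$ be the average of $s=200dn$ exact samples from $\pi_t$. The square of this norm has expectation $d/s$. By Markov's inequality, the condition fails with probability at most $1/(2n)$. Using approximate samples with $\zeta=1/(2ns)$ adds at most $1/(2n)$. $\square$

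## B Population-level results: proofs

We drop the subscript $\theta$ and write $q=p^\star K$. The first marginals of $J$ and $J^\top$ are $p^\star$ and $q$. By data processing,
$$\mathrm{TV}(p^\star,q)^2\le H^2(p^\star,q)\le\delta.\tag{2}$$

### B.1 Proof of Proposition 2.6

Let $D$ be as in Lemma A.4. That lemma gives
$$\mathbb E_qD=\mathbb E_{p^\star}KD\le2\sqrt{\alpha N}.$$
Pointwise, $p^\star\le2q+2(\sqrt{p^\star}-\sqrt q)^2$. Since $0\le D\le1$, inequality (2) implies
$$\mathbb E_{p^\star}D\le4\sqrt{\alpha N}+2\delta.$$
Apply Lemma A.2 to each component, and then apply Lemma A.3. Diagonal terms vanish, so
$$\begin{aligned}
\sum_i\beta_i\sum_{x,y}\mu_i(x)\mu_i(y)\,\mathrm{TV}(K_x,K_y)
&\le\frac1\Phi\sum_{x\ne y}\sum_i\beta_iF_{\mu_i}(x,y)\,\mathrm{TV}(K_x,K_y)\\
&\le\frac2\Phi\,\mathbb E_{p^\star}D\le V.
\end{aligned}\tag{3}$$

Generate each sample by drawing a label $i_t\sim\beta$ and then $X_t\sim\mu_{i_t}$. Let $\hat\beta$ be the empirical distribution of the labels. By the triangle inequality and convexity,
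$$\mathrm{TV}(\hat pK,p^\star)\le\frac1n\sum_{t=1}^n\mathrm{TV}(K_{X_t},\mu_{i_t}K)+\mathrm{TV}(\hat\beta,\beta)+\mathrm{TV}(q,p^\star).$$
The first term has expectation at most $V$, by convexity and (3). The second has expectation at most $\frac12\sum_i\sqrt{\beta_i/n}\le\frac12\sqrt{m/n}$. The third is at most $\sqrt\delta$, by (2). $\square$

### B.2 Proof of Proposition 2.7

For (a), inequalities (2) and (3) with $m=1$ give
$$\mathrm{TV}(J,p^\star\otimes p^\star)=\mathbb E_{X\sim p^\star}\mathrm{TV}(K_X,p^\star)\le V+\sqrt\delta.$$
Lemma A.1 gives $|J-J^\top|=2\bar J\,|\tanh(a/2)|$. The function $|\tanh(a/2)|$ is symmetric in $(x,y)$, so
$$\mathbb E_J|\tanh(a/2)|=\mathbb E_{\bar J}|\tanh(a/2)|=\mathrm{TV}(J,J^\top)\le\sqrt\delta.$$
This function takes values in $[0,1]$, so the two displays prove (a).

For (b), let $g=\sqrt{p^\star/p_\theta}$. By reversibility,
$$\delta=\sum_{x,y}p_\theta(x)K(x,y)(g(x)-g(y))^2=2\langle g,(\mathrm{Id}-K)g\rangle_{p_\theta}.$$
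An eigenvalue $z\le1-2\alpha$ of $P$ corresponds to the eigenvalue $\alpha/(1-(1-\alpha)z)\le1/2$ of $K$. Hence
$$\delta\ge\mathrm{Var}_{p_\theta}(g)=1-\Big(\sum_x\sqrt{p^\star(x)p_\theta(x)}\Big)^2\ge\mathrm{TV}(p_\theta,p^\star)^2,$$
where the last step follows from the Cauchy–Schwarz inequality. $\square$

## C Centered contrastive divergence: proofs

### C.1 Proof of Lemma 3.1

Write $L_t(\vartheta)=\sigma(\langle\vartheta-\theta_t,\Delta_t\rangle)$, and define
$$Z_t=\int\prod_{s<t}\sqrt{\frac{L_s(\vartheta)}{L_s(\theta^\star)}}\;\pi_1(d\vartheta).$$
Then $Z_1=1$ and
$$\frac{Z_{t+1}}{Z_t}=\mathbb E_{\vartheta\sim\pi_t}\sqrt{\frac{L_t(\vartheta)}{L_t(\theta^\star)}}.$$
We bound $\log Z_{n+1}$ from above in expectation and from below surely.

**Upper bound.** For real $a,b$, let
$$h(a,b)=\big(\sqrt{\sigma(a)}-\sqrt{\sigma(b)}\big)^2+\big(\sqrt{\sigma(-a)}-\sqrt{\sigma(-b)}\big)^2.$$
The triangle inequality for $\sqrt h$ gives $h(a,-a)\le4h(a,0)$. If $ab\le0$, monotonicity of $\sigma$ gives $h(a,b)\ge h(a,0)$. Thus
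$$ab\le0\quad\Longrightarrow\quad h(a,b)\ge\tfrac14h(a,-a).\tag{4}$$

Let $\mathcal F_t$ be the history up to and including the choice of $\theta_t$, and condition on it. Then $(X_t,Y_t)\sim J_{\theta_t}$. Write $\bar J=\bar J_{\theta_t}$, $a=a_{\theta_t}(x,y)$ and $b_\vartheta=\langle\vartheta-\theta_t,\phi(x)-\phi(y)\rangle$. Exchanging $x$ and $y$ preserves $\bar J$ and changes the signs of $a$ and $b_\vartheta$. By Lemma A.1,
$$\begin{aligned}
\mathbb E\left[\sqrt{\frac{L_t(\vartheta)}{L_t(\theta^\star)}}\,\middle|\,\mathcal F_t\right]
&=2\,\mathbb E_{\bar J}\sqrt{\sigma(a)\sigma(b_\vartheta)}\\
&=\mathbb E_{\bar J}\Big[\sqrt{\sigma(a)\sigma(b_\vartheta)}+\sqrt{\sigma(-a)\sigma(-b_\vartheta)}\Big]\\
&=1-\tfrac12\mathbb E_{\bar J}\,h(a,b_\vartheta).
\end{aligned}$$
The same lemma gives $\delta(\theta_t)=\mathbb E_{\bar J}\,h(a,-a)$.

Let $\mathcal C_t$ be the event that $\theta_t$ is central. For each pair $(x,y)$, the set $\{\vartheta:ab_\vartheta\le0\}$ is either the whole space or a closed halfspace containing $\theta_t$. On $\mathcal C_t$, it has $\pi_t$-mass at least $1/4$. Averaging over $\vartheta$ and using (4),
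$$\mathbb E\left[\frac{Z_{t+1}}{Z_t}\,\middle|\,\mathcal F_t\right]\le1-\frac{\delta(\theta_t)}{32}\mathbf 1_{\mathcal C_t}.$$
Since $\log z\le z-1$, summing over $t$ gives
$$\mathbb E\log Z_{n+1}\le-\frac1{32}\sum_{t=1}^n\mathbb E\big[\delta(\theta_t)\mathbf 1_{\mathcal C_t}\big].\tag{5}$$

**Lower bound.** Put $\rho=1/(2nR)$. The set $(1-\rho)\theta^\star+\rho\Theta$ lies in $\Theta$ and has $\pi_1$-mass $\rho^d$. Each of its points is within $1/n$ of $\theta^\star$. The function $\frac12\log L_t$ is $1$-Lipschitz, because $\log\sigma$ is $1$-Lipschitz and $\|\Delta_t\|_2\le2$. Therefore
$$\log Z_{n+1}\ge-d\log(2nR)-1.\tag{6}$$

Finally, $\delta\le2$ and $\Pr(\mathcal C_t^c)\le1/n$. Combining (5) and (6),
$$\sum_{t=1}^n\mathbb E\,\delta(\theta_t)\le32d\log(2nR)+34\le32d\log(6nR).$$
Dividing by $n$ proves the lemma. $\square$

### C.2 Proof of Theorem 3.2

The last $n$ samples are independent of $\hat\theta$, so Proposition 2.6 applies conditionally on $\hat\theta$. Our choice of $\alpha$ gives $8\sqrt{\alpha N}=8/n\le\delta_n$. By Lemma 3.1 and Jensen's inequality,
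$$\mathbb E\sqrt{\delta(\hat\theta)}\le\sqrt{\delta_n},\qquad\mathbb E\,V(\hat\theta)\le\frac{5\delta_n}\Phi.$$
This proves the error bound. Making each of its three terms at most $\varepsilon/3$ gives the stated sample size.

A draw from $K_\theta$ takes fewer than $1/\alpha=Nn^2$ steps in expectation. Together with Lemma A.5, this gives the running time. $\square$

## D Lower bound: proofs

### D.1 Proof of Theorem 3.3

We prove the two terms separately, which suffices after adjusting $c$. Assume $\varepsilon\le1/32$.

**The first term.** Let $N=\lfloor\log_2d\rfloor\le\kappa$ and $s=2^N$. Use the indicators of the $s$ states as features, padded with zeros. Pair the states, and give the two states of each pair the probabilities $(1\pm\rho)/s$ in a uniformly random order, where $\rho=16\varepsilon\le1/2$. These distributions have parameters of norm at most $\sqrt d$.

Every edge of the cube has flow at least $1/(4Ns)$. Every set $S$ has at least $\min\{|S|,|S^c|\}$ boundary edges. Hence the conductance is at least $1/(6N)\ge\Phi$.

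We now use Assouad's argument. Reversing one pair changes the distribution by $O(\rho^2/s)$ in squared Hellinger distance. If $n$ is at most a sufficiently small constant times $s/\rho^2$, every test for the order of that pair errs with probability at least $1/4$. Decode each pair from $\hat q$ by choosing the order that is nearer in $\ell_1$. Each decoding error contributes at least $\rho/s$ to the total variation distance. The expected distance is then at least $\rho/8>\varepsilon$. Thus $n=\Omega(d/\varepsilon^2)$.

The rest of the proof concerns the second term.

**States.** Let $r=2^\ell$ be the largest power of two with $2\kappa r+1\le d$. Then $1\le\ell\le\kappa$ and $r\ge d/(4\kappa)$. Set
$$\eta=4\varepsilon,\qquad\gamma=32\kappa\Phi\le\frac1{12\kappa}.$$

Encode a binary word of length at most $L$ in $2L$ bits, writing $10$ for the symbol $0$, $01$ for the symbol $1$, and $00$ for each trailing blank. Appending or deleting a final symbol flips exactly one bit. We encode triples of words $(j,k,w)$ with maximum lengths $\ell,\kappa,2\kappa$. Thus $N=2\ell+6\kappa\le8\kappa$. The *root* $o=(\emptyset,\emptyset,\emptyset)$ is the zero vector.

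For each $j\in\{0,1\}^\ell$, independently draw a uniform key $k_j\in\{0,1\}^\kappa$ and a uniform function $f_j:\{0,1\}^\kappa\to\{0,1\}^\kappa$. Let $\mathcal W_j$ be the set of concatenations $uf_j(u)$ with $u\in\{0,1\}^\kappa$.

For each $j$ and $W\in\mathcal W_j$, define a *route* from the root. One symbol at a time, it writes $j$, writes $k_j$, writes $W$, and then erases $k_j$. It has at most $5\kappa$ edges and ends at the *target* $(j,\emptyset,W)$. The states of the cube fall into three classes.

- *Route states* lie on some route.
- *Decoys* are triples $(j,k,w)$ with $|j|=\ell$ and $w\in\mathcal W_j\cup\{\emptyset\}$, where $k$ is not a prefix of $k_j$.
- All other bit strings are *junk*.

For $|j|=\ell$, *room $j$* consists of the non-junk states whose first word is $j$.

**Weights and features.** For a triple $x=(j,k,w)$, put
$$s(x)=\eta\,2^{-|j|-\min\{|w|,\kappa\}}.$$
Let $\omega_0=\gamma\eta\,2^{-\ell-\kappa}\kappa^{-\kappa}$ and $\xi=\omega_0/(2N)$. Define
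$$\nu(x)=\begin{cases}1&\text{if $x$ is the root},\\ s(x)&\text{if $x$ is a target},\\ \gamma s(x)&\text{if $x$ is any other non-junk state},\\ \xi^{\|x\|_1}&\text{if $x$ is junk}.\end{cases}$$
For a decoy $(j,k,w)$, let $\mathrm{err}(x)$ count the positions of $k$ that disagree with $k_j$. Set $\mathrm{err}(x)=0$ for all other states. The distribution is
$$p^\star(x)\propto\omega(x):=\nu(x)\,\kappa^{-\mathrm{err}(x)}.$$

To realize it, use the feature $\log\nu(x)$ with coefficient $1$. For each room $j$, position $i\le\kappa$ and bit $v$, add the indicator that $x$ is in room $j$ and the $i$th symbol of its second word is $v$. Give this indicator coefficient $-\log\kappa$ if $v$ differs from the $i$th bit of $k_j$, and coefficient $0$ otherwise. This uses $2\kappa r+1\le d$ features, which we pad with zeros.

The feature norms are bounded by a fixed quantity of order $\kappa^2\log\kappa$, and the parameter norm is $O(\sqrt d\log\kappa)$. After rescaling, (A1) holds with $R=C\kappa^3\sqrt d$. The value $\phi(x)$ is determined by $x$ and by whether $x$ is junk.

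**Conductance.** Define a spanning tree of the cube, rooted at $o$, as follows. The parent of a route state is its predecessor on a route. The parent of a decoy is obtained by deleting the last symbol of $k$. The parent of a junk state is obtained by clearing its first nonzero bit.

For $x\ne o$, let $x^-$ be its parent and $T_x$ its subtree. We claim that
$$\omega(T_x)\le\frac2\gamma\min\{\omega(x),\omega(x^-)\}.\tag{7}$$
Every non-junk state has weight at least $\omega_0$. All junk states together weigh at most $\sum_{i\ge1}(N\xi)^i\le\omega_0$. We check the three classes in turn.

If $x$ is junk, so are its descendants. Then $\omega(T_x)\le\omega(x)\sum_{i\ge0}(N\xi)^i\le2\omega(x)$. Also $\omega(x^-)\ge\omega(x)$, so (7) holds.

If $x$ is a decoy, its non-junk descendants are obtained by extending $k$. Hence
$$\omega(T_x)\le\omega(x)\sum_{i=0}^{\kappa-1}(1+1/\kappa)^i+\omega_0\le4\kappa\,\omega(x).$$
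Again $\omega(x^-)\ge\omega(x)$, and (7) follows from $4\kappa\le2/\gamma$.

If $x$ is a route state, the targets in $T_x$ weigh exactly $s(x)$. The other non-junk states in $T_x$ are of three kinds.

- Each non-target route state weighs $\gamma$ times the total weight of the targets below it. Together these weigh at most $5\kappa\gamma s(x)$.
- The decoys of room $j$ with $w=\emptyset$ weigh at most $e\kappa\gamma$ times the targets of that room. If one of them is in $T_x$, all those targets are in $T_x$.
- The decoys of room $j$ with $w=W$ weigh at most $e\kappa\gamma$ times the target $(j,\emptyset,W)$. If one of them is in $T_x$, so is that target.

Since $5+2e<11$ and $\omega_0\le\gamma s(x)$, we obtain
$$\omega\big(\{\text{non-targets in }T_x\}\cup\{\text{all junk}\}\big)\le12\kappa\gamma\,s(x)\le s(x).\tag{8}$$
Thus $\omega(T_x)\le2s(x)$. Both $x$ and $x^-$ weigh at least $\gamma s(x)$, which completes the proof of (7).

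By (7), each tree edge satisfies
$$F_{p^\star}(x,x^-)\ge\frac{\min\{p^\star(x),p^\star(x^-)\}}{2N}\ge\frac\gamma{4N}p^\star(T_x)\ge\Phi\,p^\star(T_x).$$
A set $S$ not containing $o$ is covered by the subtrees $T_x$ with $x\in S$ and $x^-\notin S$. Therefore $F_{p^\star}(S,S^c)\ge\Phi\,p^\star(S)$. By symmetry of the flow, $p^\star$ has conductance at least $\Phi$, for every choice of keys and functions.

**What the samples reveal.** Applying (8) to the two route children of the root shows that the total weight lies between $1$ and $1+2\eta\le2$. Suppose that
$$n\le\frac r{120\kappa\gamma\eta}.\tag{9}$$
Call a state a *leak for $j$* if it is junk or a non-target state of room $j$. By (8) at $x=(j,\emptyset,\emptyset)$, these states have total probability at most $12\kappa\gamma\eta/r$. The event $E_j$ that no sample is a leak for $j$ therefore has probability at least $0.9$.

Let $U_j$ be the set of targets in room $j$ that do not appear in the sample. Inequality (9) and the assumption on $\kappa$ imply $n2^{-\kappa}\le0.01$. Hence $p^\star(U_j)\ge0.49\,\eta/r$.

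Consider a modified experiment in which, after the secrets are drawn, the samples come from $p^\star$ conditioned on not being leaks for $j$. Let $g_j$ be the probability that training followed by one run of the sampler produces a state in $U_j$. In the original experiment, conditioning on the secrets shows that
$$\mathbb E[\mathbf 1_{E_j}\hat q(U_j)]\le g_j.$$
Evaluate total variation on the union of those $U_j$ for which $E_j$ holds. This gives
$$\mathbb E\,\mathrm{TV}(\hat q,p^\star)\ge\sum_j\mathbb E\big[\mathbf 1_{E_j}\big(p^\star(U_j)-\hat q(U_j)\big)\big]\ge1.76\,\varepsilon-\sum_jg_j.\tag{10}$$

**What the queries reveal.** In the modified experiment, each sample is either a non-junk state outside room $j$, or a target $(j,\emptyset,uf_j(u))$ with uniform $u$. The states outside room $j$ and the words $u$ are chosen independently of $(k_j,f_j)$.

Condition on the other rooms' secrets, the sample, and the random coins of the learner and sampler. Let $A$ be the set of sampled words $u$ in room $j$. The key $k_j$ and the values $f_j(u)$ for $u\notin A$ remain independent and uniform.

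Run training and sampling with a substitute oracle. For this $j$, it declares $(j,k,w)$ to be junk whenever $w$ is nonempty and is not of the form $uf_j(u)$ with $u\in A$. It answers all other queries correctly. These answers do not depend on the remaining secrets, so the run has a fixed list of at most $2M$ queries and a fixed output.

The true oracle can disagree on a query only in two cases:

- $0<|w|<2\kappa$ and $k=k_j$;
- $w=uf_j(u)$ for some $u\notin A$.

For each fixed query, a disagreement has probability at most $2^{-\kappa}$. The fixed output belongs to $U_j$ with probability at most $2^{-\kappa}$. If no disagreement occurs, the true run equals the substitute run. Hence $g_j\le(2M+1)2^{-\kappa}$, and
$$\sum_jg_j\le3Md\,2^{-\kappa}\le0.03\,\varepsilon.$$

By (10), the error averaged over the secrets exceeds $\varepsilon$. It therefore exceeds $\varepsilon$ for some choice of secrets. A successful learner must violate (9), so
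$$n>\frac r{15360\,\kappa^2\Phi\varepsilon}\ge\frac d{61440\,\kappa^3\Phi\varepsilon}.\qquad\square$$

### D.2 Proof of Corollary 3.4

Use the same construction with an independent key pair for each room. Let $k_j$ be the secret key and $f_j(u)$ the signature of $u$.

The public keys determine a polynomial-size circuit for $\phi$, because they suffice to decide whether a triple is junk. Only triples with $|j|=\ell$ and $w\ne\emptyset$ depend on the secrets. If $|w|=2\kappa$, verify the signature. If $0<|w|<2\kappa$, check whether $k$ is the secret key and, if it is, use it to check any partial signature in $w$.

The conductance bound holds for every choice of secrets, and (10) holds under (9) for all large $\kappa$. It remains to bound $\sum_jg_j$.

A forger places its challenge public key in a uniformly random room $j$ and generates the other key pairs itself. It simulates the modified experiment as follows. To draw a target in room $j$, it requests the signature of a uniform message. To draw a non-junk state outside room $j$, it first chooses the first word and the lengths of the other two. There are polynomially many choices, with explicit total weights. It then draws the remaining symbols using the known keys. The simulation takes polynomial time and has negligible rounding error.

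The forger trains the learner and runs the sampler once. An output in $U_j$ contains a valid signature on a message that was never requested. By (A3), $\frac1r\sum_jg_j$ is negligible in $\kappa$. Since $r$ and $1/\varepsilon$ are polynomially bounded, the right-hand side of (10) exceeds $\varepsilon$ for all large $\kappa$. A successful learner must again violate (9). $\square$

## E Proof of Corollary 3.5

For the upper bound, apply Theorem 3.2 with target error $\varepsilon/2$, and stop every chain after $\lceil3Nn^2\log n\rceil$ steps. Each run is affected with probability at most $n^{-3}$. The error therefore increases by at most $(n+1)/n^3\le\varepsilon/2$. We have $n=\tilde O(\Lambda^2)$ and $N\le\Lambda^2$, so training makes $\tilde O(\Lambda^8)$ queries, and sampling makes fewer. A sufficiently large $C_b$ forces $\Lambda$ to be large enough that this is at most $\Lambda^b$.

For the lower bound, take $M=\lceil\Lambda^b\rceil$ and $\kappa=\lceil\log_2(100M\Lambda)\rceil=O(b\log\Lambda)$. For sufficiently large $C_b$, the hypotheses of Theorem 3.3 hold, and its instances have $N,R\le\Lambda^2$. That theorem gives
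$$n=\Omega\left(\frac d{\varepsilon^2}+\frac d{\Phi\varepsilon\,(b\log\Lambda)^3}\right).\qquad\square$$
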